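# Small shadows and single-exponential approximation for indefinite quadratic programming

Claude

*Autonomous unpublished manuscript*

We consider a quadratic function with $t$ negative eigenvalues whose values on a compact convex set in $\mathbb R^n$ fill an interval of length $R>0$. Each way of writing the function as a convex function minus $t$ squares projects the set into $\mathbb R^t$. We show that the squares can be chosen so that $C^t$ balls of radius $\sqrt R$ cover the projection, where $C$ is an absolute constant. For rational polytopes this gives a deterministic minimization algorithm with error $\varepsilon R$. Its running time is $(C/\varepsilon)^{t/2}$ times a fixed polynomial in the input size. Given a solver for the convex subproblems, the method extends to bounded mixed-integer problems.

For continuous problems we then lower the factor to $((1+o(1))/\varepsilon)^{t/2}$, where $o(1)$ tends to zero with $\varepsilon$, uniformly in $t$ and $n$. The constant 1 cannot be reduced by deterministic methods that see a general convex body only through convex minimization.

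## 1. Covering methods for nonconvex quadratic programming

We study the problem

$$\begin{aligned}&\text{minimize}&& f(x)=x^{\mathrm T}Hx+h^{\mathrm T}x\\ &\text{subject to}&& x\in P=\{x\in\mathbb R^n: Wx\ge b\}.\end{aligned}\tag{1}$$

Here $P$ is nonempty and bounded, and the symmetric matrix $H$ has $t\ge1$ negative eigenvalues. The number of positive eigenvalues is unrestricted. The problem is NP-hard already for $t=1$ (Pardalos and Vavasis, 1991), so we look for approximate solutions.

**Definition 1.** The *range* $R$ is the difference between the maximum of $f$ and its minimum $f^*$ on the feasible set. A feasible point $x$ is *$\varepsilon$-approximate* if $f(x)\le f^*+\varepsilon R$. A *splitting* of $H$ is a $t\times n$ matrix $Y$ with $H+Y^{\mathrm T}Y\succeq0$. The set $Y(P)\subset\mathbb R^t$ is the corresponding *shadow* of $P$.

A splitting expresses $f$ as a convex function minus $|Yx|^2$. For every $y\in\mathbb R^t$, the function

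$$f_y(x)=f(x)+|Yx-y|^2\tag{2}$$

is then convex and lies above $f$. If $x^*$ is optimal and $|Yx^*-y|^2\le\varepsilon R$, any minimizer of $f_y$ on $P$ is $\varepsilon$-approximate. It is therefore enough to cover the shadow by balls of radius $\sqrt{\varepsilon R}$ and to solve one convex program per ball.

Vavasis (1992) obtained a splitting by diagonalizing $H$ together with a Löwner–John ellipsoid of $P$. He enclosed the shadow in a ball and laid a grid over it, which led to $\lceil n(n+1)/\sqrt\varepsilon\,\rceil^t$ convex programs. Del Pia (2026) carried this approach over to the Turing model and to problems with $p$ integer variables. His running time is polynomial for fixed $t$ and $p$, and he allows unbounded polyhedra on which $f$ is bounded below.

Other bounds, such as those of Luo, Bai, Lim and Peng (2019), concern absolute error and depend on the widths of a particular shadow. Bomze and Locatelli (2004) studied the freedom in the choice of decomposition. Pirani (2026) bounds the work of a cutting-plane method by a packing number of the shadow, and points out that this number depends on the decomposition.

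We ask how small the shadow can be made. For concave $f$, the obvious splitting gives a shadow of diameter at most $2\sqrt R$. For indefinite $f$, the convex and concave parts may both be large and nearly cancel. Indeed, in Section 6 we give an instance in which no shadow fits in a ball of radius $o(t^{1/4}\sqrt R)$. Gridding an enclosing ball therefore costs a factor $t^{\Omega(t)}$. Our first theorem shows that covering the shadow itself is much cheaper. Throughout, $C$ denotes an absolute constant, not always the same one.

**Theorem 2.** *Let $f$ be a quadratic function with at most $t$ negative eigenvalues and with range $R>0$ on a compact convex set $P\subset\mathbb R^n$. There is a splitting $Y$ such that $Y(P)$ can be covered by $C^t$ balls of radius $\sqrt R$.*

For the algorithmic results, the data and $\varepsilon\in(0,1)$ are rational, and $L$ is their total bit length. We write $\mathrm{poly}(L)$ for a polynomial that does not depend on $t$ or $p$.

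**Theorem 3.** *Consider (1) with $P$ bounded and with the first $p\ge0$ variables required to be integers. Assume that the problem is feasible. A deterministic algorithm finds an $\varepsilon$-approximate solution using*

$$2^p\,(C/\varepsilon)^{t/2}\,\mathrm{poly}(L)$$

*bit operations and calls to an exact solver for convex quadratic programs of size $\mathrm{poly}(L)$ with $p$ integer variables. For $p=0$ this bounds the total running time, and the space is polynomial.*

The range here is taken over the mixed-integer feasible points. The convex subproblems can be solved in polynomial time when $p=0$ (Kozlov, Tarasov and Hačijan, 1979), and in general they are fixed-parameter tractable in $p$ (Del Pia, 2025).

For continuous problems we can remove the constant asymptotically.

**Theorem 4.** *There are absolute constants $C,c>0$ and a deterministic algorithm that finds an $\varepsilon$-approximate solution of (1), with $P$ bounded and no integer variables, in*

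$$\left(\frac{1+C\varepsilon^{c}}{\varepsilon}\right)^{t/2}\mathrm{poly}(L)$$

*steps on a Turing machine.*

Thus the factor $n(n+1)$ in Vavasis's bound becomes $1+o(1)$. We know of no earlier bound of the form $(C/\varepsilon)^{t/2}\mathrm{poly}(L)$ for the indefinite problem. We have not tried to optimize $C$ or $c$.

Section 2 proves Theorem 2, and Section 3 turns that proof into the algorithm of Theorem 3. Sections 4 and 5 prove Theorem 4. Section 6 contains the lower bounds, and Section 7 lists open questions.

We write $A[x]$ for $x^{\mathrm T}Ax$. We shall use the identity

$$H[x-x']=2f(x)+2f(x')-4f\big(\tfrac12(x+x')\big).\tag{3}$$

It shows that $|H[x-x']|\le4R$ whenever $x$, $x'$ and their midpoint are feasible.

## 2. Proof of Theorem 2

We improve a splitting in rounds. Each round cuts the current pieces of $P$ into smaller ones and changes the splitting, so that the bound on the diameters of their shadows is halved. The scheme is modeled on Milman's (1986) construction of the M-ellipsoid. The Hermite expansion below plays the role that $K$-convexity has in the mean-width estimates of Figiel, Tomczak-Jaegermann and Pisier; see Pisier (1989). The use of sign vectors to make such a scheme deterministic follows Dadush and Vempala (2012).

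For a compact set $A\subset\mathbb R^t$, let

$$w(A)=\mathbb E\max_{a\in A}g^{\mathrm T}a,\qquad \beta(A)=\mathbb E\max_{a\in A}\xi^{\mathrm T}a,$$

where $g$ is standard Gaussian and $\xi$ is uniform on $\{-1,1\}^t$. Sudakov's inequality (see Pisier, 1989) says that, for every $r>0$, at most $\exp(Cw(A)^2/r^2)$ balls of radius $r$ are needed to cover $A$.

If $A$ lies in the ball of radius $r$ about the origin, then

$$\beta(A)\le\sqrt{\pi/2}\;w(A),\qquad w(A)^2\le2r\sqrt t\;\beta(A).\tag{4}$$

The first bound is Jensen's inequality, applied conditionally on the signs of $g$. For the second, truncate each coordinate of $g$ at $\pm\lambda$. By convexity, the truncated vector contributes at most $\lambda\beta(A)$ to $w(A)$. Since $(|g_i|-\lambda)_+\le g_i^2/(4\lambda)$, the remainder contributes at most $r\sqrt t/(2\lambda)$. Now minimize over $\lambda$.

The following lemma says that most of the width of a large shadow can be cancelled by linear forms taken from the convex part of $f$.

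**Lemma 5.** *Let $Y$ be a splitting of $H$, and put $M=H+Y^{\mathrm T}Y$. Let $K$ be compact, convex and symmetric about the origin. Suppose that $|H[x]|\le\Gamma$ and $|Yx|^2\le\tau$ on $K$, where $0<\Gamma\le\tau$. Then there is a $t\times n$ matrix $V$ such that $V^{\mathrm T}V\preceq M$ and*

$$w\big((Y-V)K\big)\le\sqrt{3t\tau}\,(\Gamma/\tau)^{1/3}.$$

**Proof.** Let $\mathcal X$ be the set of $n\times t$ matrices $X=\mathbb E[x(g)g^{\mathrm T}]$, where $x(\cdot)$ is an odd measurable map into $K$. This set is bounded and convex. Since $K$ is symmetric, $w(UK)=\sup_{X\in\mathcal X}\operatorname{tr}(UX)$ for every $t\times n$ matrix $U$.

We look for $V$ in the form $TM^{1/2}$, where $T$ has operator norm at most 1. By the minimax theorem,

$$\min_T w\big((Y-TM^{1/2})K\big)=\sup_{X\in\mathcal X}\big(\operatorname{tr}(YX)-\|M^{1/2}X\|_*\big),\tag{5}$$

where $\|\cdot\|_*$ is the sum of the singular values. Fix $X$ and a map $x(\cdot)$ that defines it. Put $A=YX$ and $B=M^{1/2}X$. Let $Q$ be the positive part of the symmetric matrix

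$$A^{\mathrm T}A-B^{\mathrm T}B=-X^{\mathrm T}HX,$$

and let $\Pi$ be the orthogonal projector onto the column space of $Q$.

We first bound $\operatorname{tr}Q$. For $0<\lambda\le1$, define

$$\tilde x(g)=\mathbb E_{g'}\,x\big(\lambda\Pi g+(I-\lambda^2\Pi)^{1/2}g'\big),$$

where $g'$ is an independent copy of $g$. This point lies in $K$, so $\mathbb E\,H[\tilde x]\ge-\Gamma$.

Choose orthonormal coordinates in $\mathbb R^t$ in which $\Pi$ is diagonal, and expand $x(g)=\sum_\alpha x_\alpha\psi_\alpha(g)$ in orthonormal Hermite polynomials. Only odd degrees occur, and the coefficients of degree one are the columns of $X$. Passing to $\tilde x$ multiplies $x_\alpha$ by $\lambda^{|\alpha|}$ if $\alpha$ involves only coordinates retained by $\Pi$, and by zero otherwise. Since $H\preceq M$ and $M\succeq0$,

$$-\Gamma\le\mathbb E\,H[\tilde x]\le-\lambda^2\operatorname{tr}Q+\lambda^6\sum_\alpha M[x_\alpha].$$

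The last sum equals $\mathbb E\,M[x(g)]$, which is at most $2\tau$. Taking $\lambda^6=\Gamma/\tau$ gives

$$\operatorname{tr}Q\le3\tau(\Gamma/\tau)^{2/3}.$$

Next, $A^{\mathrm T}A\preceq B^{\mathrm T}B+Q$. Hence the singular values of $A$ are at most those of the matrix formed by stacking $B$ on $Q^{1/2}$. By the triangle inequality,

$$\operatorname{tr}A\le\|A\|_*\le\|B\|_*+\operatorname{tr}Q^{1/2}\le\|B\|_*+\sqrt{t\operatorname{tr}Q}.$$

Substituting in (5) proves the lemma. □

We now describe one round. Let $S$ be compact and convex, with $|H[x]|\le\Gamma$ on $S-S$. We say that $Y$ has *type* $(N,\tau)$ if $S$ is a union of at most $N$ pieces such that $|Y(x-x')|^2\le\tau$ whenever $x$ and $x'$ lie in the same piece. The pieces are used only in the analysis.

Suppose that the splitting $Y$ has type $(N,\tau)$ with $\tau\ge\Gamma$, and let

$$K=\{x\in S-S:|Yx|^2\le\tau\}.$$

By Lemma 5 and (4), there is a matrix $V$ with

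$$V^{\mathrm T}V\preceq H+Y^{\mathrm T}Y,\qquad\beta\big((Y-V)K\big)\le3\sqrt{t\tau}\,(\Gamma/\tau)^{1/3}.\tag{6}$$

This remains true with 2.2 in place of 3. We use the slack in Section 3.

**Lemma 6.** *If $V$ satisfies (6), then*

$$Y'=\tfrac14Y+\tfrac{15}8(Y-V)$$

*is a splitting of $H$ of type $\big(N\exp(Ct(\Gamma/\tau)^{1/3}),\ \tau/4\big)$.*

**Proof.** Put $U=Y-V$. For any $x$, write $y=Yx$ and $u=Ux$. The first part of (6) gives $H[x]\ge|y-u|^2-|y|^2$. Therefore

$$H[x]+|Y'x|^2\ge|y-u|^2-|y|^2+\left|\tfrac14y+\tfrac{15}8u\right|^2=\left|\tfrac14y-\tfrac{17}8u\right|^2\ge0,$$

and $Y'$ is a splitting.

On $K$ we have $|Vx|^2\le2\tau$, so $|Ux|\le3\sqrt\tau$. By (4) and (6),

$$w(UK)^2\le18\,t\tau(\Gamma/\tau)^{1/3}.$$

Sudakov's inequality now covers $UK$ by at most $\exp(Ct(\Gamma/\tau)^{1/3})$ balls of radius $\sqrt\tau/16$.

Choose a point $x_0$ in each old piece. For every $x$ in that piece we have $x-x_0\in K$. Subdivide the piece according to the ball that contains $U(x-x_0)$. A difference $d$ of two points in a new piece satisfies $|Yd|\le\sqrt\tau$ and $|Ud|\le\sqrt\tau/8$. Thus

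$$|Y'd|\le\left(\tfrac14+\tfrac{15}{64}\right)\sqrt\tau\le\tfrac12\sqrt\tau.\qquad\square$$

Fix a target $\tau\ge\Gamma$. The spectral theorem provides a splitting, and this splitting has type $(1,4^J\tau)$ for some $J$. Apply Lemma 6 $J$ times. The exponents form a geometric series, so the final splitting has type

$$\big(\exp(Ct(\Gamma/\tau)^{1/3}),\ \tau\big),\tag{7}$$

whatever the value of $J$.

By (3), we may take $S=P$ and $\Gamma=\tau=4R$. The shadow is then a union of at most $C^t$ sets of diameter at most $2\sqrt R$. Each of them can be covered by $5^t$ balls of radius $\sqrt R$. This proves Theorem 2. □

## 3. Approximation with one splitting

Exact splittings may be irrational, so we work with splittings of $H+\kappa I$ for a very small $\kappa$. We rely on Theorem 2 of Del Pia (2026). Given a rational symmetric matrix $Z$ and a rational $\delta\in(0,1]$, it computes in polynomial time a rational orthogonal matrix $O$ such that the off-diagonal part of $OZO^{\mathrm T}$ has Frobenius norm at most $\delta$.

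**Lemma 7.** *Let $H$ and $A$ be rational symmetric matrices such that $H$ has at most $t\le n$ negative eigenvalues, $A\succ0$, and $H+A\succeq0$. Given a rational $\kappa>0$, one can compute in polynomial time a rational splitting $Y$ of $H+\kappa I$ with $Y^{\mathrm T}Y\preceq A+\kappa I$.*

**Proof.** Compute an exact $LDL^{\mathrm T}$ factorization of $A$, and round the square roots of the diagonal upward. This gives a rational $F$ with $A\preceq F^{\mathrm T}F\preceq A+\kappa I$. The matrix $Z=-F^{-\mathrm T}HF^{-1}$ satisfies $Z\preceq I$ and has at most $t$ positive eigenvalues.

Compute $O$ as above, and let $\Delta$ be the diagonal part of $OZO^{\mathrm T}$. Its entries are at most 1. By Weyl's inequality, all but the $t$ largest are at most $\delta$. Round down the square roots of the positive parts of those $t$ entries. This gives a rational $t\times n$ matrix $T$ with $\Delta-\delta I\preceq T^{\mathrm T}T\preceq I$. For $Y=TOF$ we obtain

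$$-H-2\delta F^{\mathrm T}F\preceq Y^{\mathrm T}Y\preceq F^{\mathrm T}F.$$

It suffices to choose $\delta$ with $2\delta\operatorname{tr}(F^{\mathrm T}F)\le\kappa$. □

**Lemma 8.** *Let $S$ be a polytope with rational vertices of size $\mathrm{poly}(L)$, given by a linear optimization oracle. Suppose that $|H[x]|\le8$ on $S-S$. Let $\tau\ge16$ and $\kappa>0$ be rationals of size $\mathrm{poly}(L)$ with $\kappa\operatorname{diam}(S)^2\le8$. Using $2^t\mathrm{poly}(L)$ steps and oracle calls, and polynomial space, one can compute a rational $t\times n$ matrix $Y$ of size $\mathrm{poly}(L)$ that has type $(\exp(Ct\tau^{-1/3}),\tau)$ and satisfies $H+\kappa I+Y^{\mathrm T}Y\succ0$.*

**Proof.** Put $H_j=H+(1-2^{-j-1})\kappa I$. Each of these forms is bounded in absolute value by $\Gamma=16$ on $S-S$. Lemma 7, with $A$ a large multiple of $I$, gives a splitting $Y_0$ of $H_0$. It has type $(1,4^J\tau)$ for a computable $J=\mathrm{poly}(L)$.

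Suppose that $Y_j$ is a splitting of $H_j$. It is also a splitting of $H_{j+1}$, and we perform one round for $H_{j+1}$. To do so, we minimize the convex function $V\mapsto\beta((Y_j-V)K)$ over the convex set

$$\{V:V^{\mathrm T}V\preceq H_{j+1}+Y_j^{\mathrm T}Y_j\}.$$

By the slack in (6), an additive error of 1 is acceptable. The set is bounded, has an exact membership test, and contains the Frobenius ball of radius $(2^{-j-2}\kappa)^{1/2}$ about zero.

The objective has Lipschitz constant at most $\sqrt t\operatorname{diam}(S)$. Evaluating it to a prescribed accuracy takes $2^t$ approximate linear maximizations over $K$. The oracle for $S$ yields a separation oracle for $S-S$, and hence for $K$. Also, $K$ contains a ball of radius $2^{-\mathrm{poly}(L)}$ in the linear span of $S-S$. The ellipsoid method therefore applies to both the inner and the outer problems (Grötschel, Lovász and Schrijver, 1988, Chapters 4 and 6).

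We shrink the computed $V$ slightly toward zero and round it to a dyadic grid. Because of the inscribed ball, the result is exactly feasible. The norms of the matrices $Y_j$ grow at most geometrically, so one grid of mesh $2^{-\mathrm{poly}(L)}$ serves in all rounds, and all the $Y_j$ have polynomial size.

The last matrix $Y_J$ has the type given by (7). It is a splitting of $H_J$, and $H_J\prec H+\kappa I$. □

We next normalize the range. The extreme values of $f$ are rationals of polynomial size (Vavasis, 1990). This also holds in the bounded mixed-integer case, as one sees by fixing the integer variables. If $R=0$, any feasible point is optimal. Otherwise, one of $\mathrm{poly}(L)$ numbers of the form $2^k(1+i/t)$, with $0\le i<t$, lies in $[R,(1+1/t)R]$.

We divide $f$ by each candidate in turn and run the algorithm with accuracy $\varepsilon/(1+1/t)^2$. We abandon any run that fails or exceeds its resource bounds, and keep the best feasible point found. The change of accuracy costs a factor $(1+1/t)^t<e$. For both Theorem 3 and Theorem 4 we may therefore make the following assumption.

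**Assumption.** The range is at most 1, and we seek a feasible point with $f(x)\le f^*+(1+1/t)\varepsilon$. We fix a rational $\kappa>0$ of polynomial size such that $\kappa|x|^2\le\varepsilon/(2t)$ on $P$.

**Proof of Theorem 3.** We use the familiar device of sorting feasible points by the parities of their integer coordinates. Let $S_0$ be a nonempty one of the $2^p$ classes, and let $S$ be its convex hull. Linear optimization over $S$ takes one call to the solver.

The midpoint of two points of $S_0$ is feasible, so (3) bounds $|H|$ by 4 on $S_0-S_0$. The identity

$$2(x_1-x_2)^{\mathrm T}H(x_3-x_4)=H[x_1-x_4]+H[x_2-x_3]-H[x_1-x_3]-H[x_2-x_4]$$

and bilinearity then bound $|H|$ by 8 on $S-S$. Apply Lemma 8 to obtain $Y$. We keep $\tau$ general for use in Section 5.

For $0<\rho\le1$, tile $\mathbb R^t$ by cubes with dyadic side length and with half-diagonal between $\rho/2$ and $\rho$. The cubes that meet the shadow of one piece lie in a ball of radius $\sqrt\tau+2\rho$. The unit ball has volume at most $(2\pi e/t)^{t/2}$, and each cube has volume at least $(\rho/\sqrt t)^t$. Summing over the pieces, the number of cubes that meet $Y(S)$ is at most

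$$(C\sqrt\tau/\rho)^t.\tag{8}$$

We enumerate cubes by depth-first search. A node at depth $k$ confines each of the first $k$ coordinates of $Yx$ to a grid interval. Two solver calls find the extreme values of the next coordinate on the corresponding part of $S_0$, or show that this part is empty. We branch on every grid interval that meets the segment between the two values.

By convexity of $S$, each node extends to a cube that meets $Y(S)$. Hence (8) bounds the number of nodes at each depth. The leaves include every cube that meets $Y(S_0)$.

Now take $\tau=16$ and $\rho=\sqrt\varepsilon$. For the center $y$ of each leaf, minimize the convex function $f(x)+\kappa|x|^2+|Yx-y|^2$ over $S_0$. This function lies above $f$. For some class and some leaf, its value at an optimal point is at most $f^*+\varepsilon/(2t)+\varepsilon$. The best of the minimizers therefore has the required accuracy. □

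## 4. Many splittings: An entropy bound

To remove the constant from Theorem 3, we give different parts of $P$ different splittings. This section shows how to choose them for a finite set of points.

The idea is to minimize relative entropy plus a logarithm of the objective at the mean, over distributions on the set. At a local minimum, the curvature of the entropy must offset the negative curvature of $f$. A multiple of the inverse covariance matrix then convexifies $f$. Controlling a covariance matrix by a reweighting of small relative entropy is a known technique; see Klartag (2006) and Eldan (2020).

**Lemma 9.** *Let $0<\eta\le\frac12$, $D\ge1$, $\kappa>0$ and $f_0$ be rational. Suppose that $H$ has at most $t$ negative eigenvalues and that $0\le f-f_0\le1+2\eta$ on $P$. Let $G\succ0$ be rational with $-G\preceq H\preceq G$. Let $F$ be a set of $m$ rational points of $P$ such that $G[x-x']\le D$ for all $x,x'\in F$.*

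*In time polynomial in $D$, $1/\eta$ and the size of these data, one can find a splitting $Y$ of $H+\kappa I$, a point $\bar x$, a radius $r\in[\eta,3D/\eta]$ with $r^2$ rational, and $k\ge1$ points $x\in F$ with $|Y(x-\bar x)|\le r$, such that*

$$Y^{\mathrm T}Y\preceq\frac{5D}{\eta^2}\,G,\qquad r^t\le(1+4\eta)^t(1+\ln m)\,\frac km.\tag{9}$$

**Proof.** Put $u=f-f_0+\eta$, so that $\eta\le u\le1+3\eta$ on $P$. For a distribution $\mu$ on $F$ with mean $\bar x$ and covariance matrix $\Sigma$, define

$$\mathrm{KL}(\mu)=\sum_{x\in F}\mu(x)\ln(m\mu(x)),\qquad\Psi(\mu)=\mathrm{KL}(\mu)+\tfrac t2\ln u(\bar x).$$

We always have $\Psi\ge\frac t2\ln\eta$. We start from the uniform distribution, where $\Psi\le\frac t2\ln(1+3\eta)$, and make moves that decrease $\Psi$.

At the current distribution, set

$$\omega=\frac{\eta^2}D,\qquad s=\frac{(1+\eta)u(\bar x)}t,\qquad\gamma=\frac{s\omega}4,\qquad A=s(\Sigma+\gamma G^{-1})^{-1}+\omega G.$$

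All these quantities are rational. To shorten the estimates, we write them in coordinates in which $G=I$. The algorithm itself stays in the original coordinates. There are two cases.

*Case 1, $H+A$ is not positive semidefinite.* Symmetric Gaussian elimination finds a vector $a$ such that $(H+A)[(\Sigma+\gamma I)a]<0$. Scale it so that $\omega/4\le|a|^2\le\omega$. (In the original coordinates, $|a|^2$ reads $G^{-1}[a]$.) Put $v=\Sigma a$. Since $|v+\gamma a|\ge|v|$,

$$H[v+\gamma a]<-s\Sigma[a]-s\gamma|a|^2-\omega|v|^2.$$

Since $H$ has norm at most 1, we also have

$$H[v+\gamma a]\ge H[v]-2\gamma|v||a|-\gamma^2|a|^2\ge H[v]-\omega|v|^2-\frac{2\gamma^2}\omega|a|^2.$$

As $2\gamma^2/\omega=s\gamma/2$, these inequalities give

$$H[v]<-s\Sigma[a]-\tfrac12s\gamma|a|^2.\tag{10}$$

The function $\phi(x)=a^{\mathrm T}(x-\bar x)$ has mean zero under $\mu$, and $|\phi|\le\eta$ on $F$. Thus $\mu_\pm=(1\pm\phi)\mu$ are distributions, with means $\bar x\pm v$. The average of $\mathrm{KL}(\mu_+)$ and $\mathrm{KL}(\mu_-)$ exceeds $\mathrm{KL}(\mu)$ by

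$$\tfrac12\,\mathbb E_\mu\big[(1+\phi)\ln(1+\phi)+(1-\phi)\ln(1-\phi)\big]\le\tfrac12(1+\eta)\Sigma[a].$$

The average of $u(\bar x+v)$ and $u(\bar x-v)$ is $u(\bar x)+H[v]$. By concavity of the logarithm and (10), the second term of $\Psi$ changes on average by at most

$$\frac{tH[v]}{2u(\bar x)}\le-\tfrac12(1+\eta)\Sigma[a]-\tfrac14\gamma|a|^2.$$

Hence one of $\mu_+$ and $\mu_-$ lowers $\Psi$ by at least $\gamma\omega/16\ge\eta\omega^2/(64t)$.

We choose between them by evaluating $\Psi$ approximately, and then round the weights to a fixed dyadic grid, keeping their sum equal to 1. The function $z\ln z$ is Hölder continuous on $[0,1]$, and $u\ge\eta$. Polynomially many bits therefore suffice to retain half of the decrease. It follows that Case 1 occurs only polynomially many times.

*Case 2, $H+A\succeq0$.* Apply Lemma 7 with a sufficiently small tolerance. We obtain a splitting $Y$ of $H+\kappa I$, where $I$ refers to the original coordinates, with

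$$Y^{\mathrm T}Y\preceq A+\omega G\preceq(4/\omega+2\omega)G\preceq(5/\omega)G.$$

This is the first bound in (9).

The matrix $\Sigma^{1/2}Y^{\mathrm T}Y\Sigma^{1/2}$ has rank at most $t$ and is bounded above by $sI+2\omega\Sigma$. Its trace is therefore at most

$$ts+2\omega\operatorname{tr}\Sigma\le(1+\eta)u(\bar x)+2\eta^2.$$

For $d(x)=|Y(x-\bar x)|^2+\eta^2$, this gives $\mathbb E_\mu d\le(1+4\eta)u(\bar x)$. Two applications of Jensen's inequality yield

$$\begin{aligned}\ln\Big(\frac1m\sum_{x\in F}d(x)^{-t/2}\Big)&\ge-\tfrac t2\,\mathbb E_\mu\ln d-\mathrm{KL}(\mu)\\&\ge-\tfrac t2\ln(1+4\eta)-\Psi(\mu)\\&\ge-t\ln(1+4\eta).\end{aligned}$$

Sort the values of $d$ as $d_1\le\dots\le d_m$. Choose $k$ to maximize $kd_k^{-t/2}$, and put $r^2=d_k$. Then

$$m(1+4\eta)^{-t}\le\sum_{i=1}^md_i^{-t/2}\le kr^{-t}\sum_{i=1}^m\frac1i,$$

which gives the second bound in (9). The first $k$ points satisfy $|Y(x-\bar x)|\le r$. Finally, $\eta^2\le r^2\le5D^2/\eta^2+\eta^2\le9D^2/\eta^2$. □

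Remove the $k$ points and apply the lemma to the rest, repeating until $F$ is exhausted. The successive fractions $k/m$ add up to at most $1+\ln|F|$. We thus partition $F$ into *groups*, each with its own splitting $Y_i$, center $\bar x_i$ and radius $r_i$, such that

$$\sum_ir_i^t\le(1+4\eta)^t(1+\ln|F|)^2.\tag{11}$$

Up to the factor on the right, the balls that contain the shadows of the groups have the total volume of one unit ball.

## 5. Many splittings: Approximation

We use the single splitting of Section 3 to build a coarse list of points, one of which is close to an optimal point. We then apply Section 4 to this list. The last step needs an economical covering of a ball, for which the standard greedy construction is adequate (compare Rogers, 1963, and Lovász, 1975).

**Lemma 10.** *Let $q\ge10$ be an integer. In $(Cq^2)^{3t}\mathrm{poly}(t,\log q)$ steps one can cover the ball of radius $q$ in $\mathbb R^t$ by at most $Ct(q+4)^t\ln q$ unit balls with rational centers of size $\mathrm{poly}(t,\log q)$.*

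**Proof.** Take a dyadic cubic lattice whose cells have half-diagonal $\delta\in[1/(2q),1/q]$. It suffices to cover the lattice points of norm at most $q+\delta$ by balls of radius $1-\delta$. The candidate centers are the lattice points of norm at most $q+1$. There are at most $(Cq^2)^t$ of them.

By comparing volumes, each point to be covered is covered by at least a fraction

$$\left(\frac{1-2\delta}{q+1+\delta}\right)^t\ge(q+4)^{-t}$$

of the candidates. Hence some candidate always covers that fraction of the remaining points. Choosing the best candidate at each step gives both bounds. □

**Proof of Theorem 4.** We work under the Assumption of Section 3. We shall choose a small absolute constant $c$, and then a small absolute constant $\varepsilon_0$. For $\varepsilon>\varepsilon_0$ the claim follows from Theorem 3 by enlarging $C$. So let $\varepsilon\le\varepsilon_0$. Let $\eta$ be the reciprocal of an integer with $\varepsilon^c\le\eta\le2\varepsilon^c$. We may assume that $\eta\le1/300$.

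*Step 1, a first splitting.* Apply Lemma 8 with $S=P$ and $\tau=\eta^{-3}$. From now on, replace $f$ by $f+\kappa|x|^2$ and $H$ by $H+\kappa I$. This raises objective values by at most $\varepsilon/(2t)$, adds no negative eigenvalues, and leaves the range at most $1+\eta$. Let $x^*$ and $f^*$ denote a minimizer and the minimum of the new objective.

Put $M=H+Y^{\mathrm T}Y\succ0$ and $G=M+Y^{\mathrm T}Y$. Then $-G\preceq H\preceq G$. The set $P$ is a union of at most $e^{C\eta t}$ pieces. By (3), two points in the same piece satisfy

$$G[x-x']\le2\tau+4(1+\eta)\le3\tau.\tag{12}$$

*Step 2, the list.* Run the enumeration of Section 3 with $\rho=\sigma$, where $\sigma=\eta^5$. For each center $y$, compute the minimizer $x_y$ of the function $f_y$ in (2). By (8), the resulting list has at most $\eta^{-7t}$ points when $\varepsilon_0$ is small.

For a center with $|Yx^*-y|\le\sigma$, we have

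$$f^*\le f(x_y)\le f_y(x_y)\le f_y(x^*)\le f^*+\sigma^2.$$

Thus $|Yx_y-y|\le\sigma$, and so $|Y(x^*-x_y)|\le2\sigma$. The optimality of $x_y$ also gives $M[x^*-x_y]\le f_y(x^*)-f_y(x_y)\le\sigma^2$. Therefore

$$G[x^*-x_y]\le5\sigma^2.\tag{13}$$

Let $f_0$ be the least objective value on the list, minus $\sigma^2$. Then $0\le f-f_0\le1+2\eta$ on $P$.

*Step 3, the groups.* Choose a maximal subset of the list whose pairwise differences satisfy $G[x-x']>3\tau$. By (12), it has at most $e^{C\eta t}$ members. Assign each point of the list to the nearest member in the $G$-norm. Each resulting cluster satisfies the hypotheses of Lemma 9 with $D=12\eta^{-3}$.

Partition every cluster into groups, using $\kappa/2$ in place of $\kappa$. Summing (11) over the clusters gives

$$\sum_ir_i^t\le e^{C\eta t}\,\mathrm{poly}(L).\tag{14}$$

Suppose that the point $x_y$ of (13) lies in group $i$. By (9),

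$$|Y_i(x^*-x_y)|^2\le60\eta^{-5}\cdot5\eta^{10}\le\eta^4.$$

Hence $|Y_i(x^*-\bar x_i)|\le r_i+\eta^2$.

The matrices $Y_i$ and the points $y_i=Y_i\bar x_i$ may have long encodings, but their norms are at most $2^{\mathrm{poly}(L)}$. We round them to $\mathrm{poly}(L)$ bits. The precision is chosen so that each $Y_i$ is still a splitting of $H+\kappa I$, and so that $Y_ix-y_i$ changes by at most $\eta^2$ on $P$. Since $r_i\ge\eta$, for some $i$ we now have

$$|Y_ix^*-y_i|\le(1+2\eta)r_i.\tag{15}$$

*Step 4, the fine covering.* Choose a rational $\rho_0$ between $\sqrt\varepsilon/(1+\eta)$ and $\sqrt\varepsilon$. Let $q_i$ be the least positive integer with $q_i^{16}\rho_0\ge(1+2\eta)r_i$. We have $\eta\le r_i\le36\eta^{-4}$. For small $c$ and $\varepsilon_0$ it follows that

$$1/\eta\le q_i\le\varepsilon^{-1/16},\qquad q_i^{16}\le(1+C\eta)\,r_i/\sqrt\varepsilon.$$

Compute the covering of Lemma 10 for $q_i$, and apply it recursively at sixteen successive scales. This covers the ball of radius $(1+2\eta)r_i$ about $y_i$ by at most

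$$(Ct\ln q_i)^{16}(q_i+4)^{16t}\le e^{C\eta t}\,r_i^t\,\varepsilon^{-t/2}\,\mathrm{poly}(L)$$

balls of radius $\rho_0$.

For each $i$ and each center $z$ of this covering, minimize the convex function

$$f(x)+\kappa|x|^2+|Y_ix-z|^2$$

over $P$, and return the best point found. By (15), one of these functions has value at most $f^*+\varepsilon/(2t)+\varepsilon$ at $x^*$. Together with the perturbation in Step 1, the error is at most $(1+1/t)\varepsilon$, as required.

*Running time.* Steps 1 to 3 take $\eta^{-Ct}\mathrm{poly}(L)$ steps, with $C$ independent of $c$. The calls to Lemma 10 take at most $\eta^{-7t}C^t\varepsilon^{-3t/8}\mathrm{poly}(L)$ steps in total. Both quantities are at most $\varepsilon^{-t/2}\mathrm{poly}(L)$ when $c$ and $\varepsilon_0$ are small enough.

By (14), Step 4 solves at most $e^{C\eta t}\varepsilon^{-t/2}\mathrm{poly}(L)$ convex programs, each of size $\mathrm{poly}(L)$. Since $\eta\le2\varepsilon^c$, this is within the stated bound. □

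## 6. Sharpness of the bounds

We first show that the $C^t$ balls of Theorem 2 cannot be replaced by one ball of radius $C\sqrt R$.

**Proposition 11.** *Let $f(y,z)=-y^{\mathrm T}z$ on $P=[-1,1]^t\times\{z\in\mathbb R^t:\|z\|_1\le1\}$. This function has $t$ negative eigenvalues and range 2. For every splitting, a ball containing the shadow has radius at least $t^{1/4}/2$.*

**Proof.** Write the splitting as $(y,z)\mapsto Ay+Bz$, so that

$$|Ay+Bz|^2\ge y^{\mathrm T}z\quad\text{for all }y,z.\tag{16}$$

Let the ball have radius $r$. By symmetry we may center it at the origin. Averaging over the vertices of the cube gives $\sum_i|Ae_i|^2\le r^2$, so some $i$ has $|Ae_i|\le r/\sqrt t$. Also $|Be_i|\le r$. Substituting $y=\sqrt t\,e_i$ and $z=e_i$ in (16) gives $4r^2\ge\sqrt t$. □

**Remark.** The same objective explains why Milman's construction is relevant. Take $P=K\times K^\circ$, where $K\subset\mathbb R^t$ is a symmetric convex body and $K^\circ$ is its polar. Rescaling $y$ and $z$ in (16) gives $y^{\mathrm T}z\le4|Ay||Bz|$. Hence $A$ is invertible and $|A^{-\mathrm T}z|\le4|Bz|$. The shadow contains both $AK$ and $BK^\circ$. Theorem 2 therefore implies that $AK$ and its polar can each be covered by $C^t$ unit balls. These are two of the covering estimates for Milman's M-position.

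We turn to the constant in Theorem 4. Our algorithms learn about $P$ by solving convex programs. The next proposition limits what can be learned in that way about a general convex body. It is a routine adversary argument in the style of Nemirovsky and Yudin (1983). It is not a lower bound for Turing machines that read an explicit polytope.

**Proposition 12.** *Let $f(y,z)=z-|y|^2$ on $\mathbb R^t\times\mathbb R$. Consider a deterministic algorithm whose only access to a convex body is to request minimizers over it of convex functions $\mathbb R^{t+1}\to\mathbb R$. If it always returns an $\varepsilon$-approximate solution, then in the worst case it makes at least $(1/\varepsilon-1)^{t/2}-1$ requests.*

**Proof.** Fix $\delta>\varepsilon/(1-\varepsilon)$. Let $P^0=\{(y,z):|y|^2\le z\le1\}$. For $|a|\le1$, let $P_a$ be the convex hull of $P^0$ and the point $p_a=(a,|a|^2-\delta)$. On $P_a$ the minimum is $-\delta$ and the range is at most $1+\delta$. An $\varepsilon$-approximate solution must therefore have negative value.

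For $y_0\in\mathbb R^t$, the inequality

$$z-2y_0^{\mathrm T}y+|y_0|^2\ge0\tag{17}$$

holds on $P^0$. It also holds at $p_a$ unless $|a-y_0|^2<\delta$.

Run the algorithm on $P^0$, and suppose that it makes $k$ requests. By the KKT conditions, an answer $(y_0,z_0)$ is also optimal over the larger set defined by (17) and $z\le1$. It is therefore a valid answer for $P_a$ unless $|a-y_0|^2<\delta$. Similarly, an output $(y_0,z_0)$ of negative value violates (17), so it belongs to $P_a$ only if $|a-y_0|^2<\delta$.

The algorithm thus fails on some $P_a$ unless $k+1$ balls of radius $\sqrt\delta$ cover the unit ball. Hence $k+1\ge\delta^{-t/2}$. Now let $\delta$ decrease to $\varepsilon/(1-\varepsilon)$. □

The objective in Proposition 12 is concave. As $\varepsilon\to0$, Theorem 4 reaches the same base on polytopes with any number of positive eigenvalues.

## 7. Open questions

Theorem 4 improves on Theorem 3 only for small $\varepsilon$. We do not know whether time $\varepsilon^{-t/2}\mathrm{poly}(L)$ is attainable for every $\varepsilon\in(0,1)$. Nor do we know whether one splitting can do the work of many. Is there always a shadow with at most the volume of a ball of radius $(1+o(1))\sqrt R$, as $t\to\infty$?

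Finally, Lemma 9 evaluates $f$ at means of feasible points, so it does not apply to integer variables. The best constant in Theorem 3 for $p>0$ remains open.
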